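# Agnostic Policy Search with Resets: An Exponential Lower Bound under Concentrability, and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many policy search methods draw states from an exploratory distribution and restart a simulator from them. Such access was recently shown to suffice for competing with an arbitrary policy class, provided that the process is a Block MDP and the distribution dominates every single transition. It has remained open whether ordinary concentrability suffices in general processes. This paper shows that it does not. With horizon $H$, a class of $2^{H-1}$ policies can require $\Omega(2^H)$ samples, even when every policy, inside or outside the class, has concentrability at most 4. The missing parameter is the number of bits $B$ needed to specify what all the policies do at one state. We give an algorithm whose sample complexity is linear in $B$. It is polynomial in the other parameters when a small controlled system is driven by arbitrary exogenous noise, and quasi-polynomial whenever the process is coverable from each state. Neither the factor $B$ nor the quasi-polynomial growth can be avoided.

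## 1 Introduction

In supervised learning, one can compete with the best member of a finite class using a number of examples logarithmic in its size. The corresponding goal in reinforcement learning is known as agnostic policy search. Classical methods for it [1, 8, 12] draw states from an exploratory distribution and estimate action values there by rollouts. Their usual guarantees need two conditions. The distribution must cover the states that good policies visit (*concentrability*), and the class must be closed under policy improvement. The second condition has no counterpart in supervised learning.

Krishnamurthy, Li and Sekhari [11] removed the second condition under *hybrid resets*, where the learner may both draw exploratory states and return to any state it has seen. Their result is confined to Block MDPs, and it uses a strengthening of concentrability called pushforward concentrability. This leaves a basic question open. Do hybrid resets and concentrability make agnostic policy search sample-efficient in general?

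We answer this question negatively and determine what is needed in addition. Let $B$ be the logarithm of the number of distinct action patterns that the class produces at individual states.

- **Concentrability is not sufficient** (Proposition 5.1). A learner may need $\Omega(2^H)=\Omega(B)$ samples when $\log_2|\Pi|<H$. This holds with a generative model, a known uniform reset distribution, and concentrability 4 for all policies.
- **Under exogenous noise, $B$ is the only obstacle** (Proposition 5.4). If actions affect only a small hidden component of the state, the sample complexity is linear in $B$ and polynomial in everything else. Only the comparator policy needs to be covered. The instances of the first result are of this type.
- **Under local coverability, the cost is quasi-polynomial** (Propositions 5.2 and 5.5). When $B$ and the other parameters are polynomial in $H$, the worst-case sample complexity is $H^{\Theta(\log H)}$.

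Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 describes the algorithms. All proofs are in Section 5, and Section 6 discusses what remains open.

## 2 Preliminaries

An episodic *Markov decision process* (MDP) has disjoint countable layers of states $\mathcal S_1,\dots,\mathcal S_H$, with $H\ge2$, a set of $A\ge 2$ actions, and an initial distribution $d_1$ on $\mathcal S_1$. Taking action $a$ in $s\in\mathcal S_h$ yields a non-negative reward with mean $R(s,a)$. If $h<H$, it also yields an independent next state drawn from $P(\cdot\mid s,a)$. The total reward collected from any state onwards is at most 1.

For a policy $\pi$, we write $V^\pi(s)$ for its expected total reward from $s$, and set $J(\pi)=\mathbb E_{s\sim d_1}V^\pi(s)$. Its state distribution at layer $h$ is $d_h^\pi$. The probability that it reaches $s'$ from $s$ is $p^\pi(s,s')$.

The learner knows a finite class $\Pi$ of at least two deterministic policies. It seeks a policy whose value is within $\epsilon$ of the best in $\Pi$, with probability at least $1-\delta$. The class need not contain an optimal policy.

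### 2.1 Resets

The learner has access to *reset distributions* $\mu_h$ on $\mathcal S_h$. Under hybrid resets, one *sample* is a draw from $d_1$, a draw from some $\mu_h$, or a simulated transition from a previously observed state. A *generative model* also allows transitions from states that have never been observed. Our algorithm uses only hybrid resets. Our lower bounds allow a generative model as well, and they apply to randomised learners whose output may lie outside $\Pi$.

### 2.2 Advice length

The *advice* at a state $s$ is the vector $(\pi(s))_{\pi\in\Pi}$. The *advice length* of the class is
$$B=\log_2\big|\{(\pi(s))_{\pi\in\Pi}: s\text{ a state}\}\big|.$$
It never exceeds the number of bits in a state, and is often much smaller. Open-loop policies have $B\le\log_2H$. With two actions, Sauer's lemma gives $B\le d^*\log_2(|\Pi|+1)$, where $d^*$ is the dual VC dimension of $\Pi$. In particular, linear threshold policies on $p$ features have $B=O(p\log|\Pi|)$.

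## 3 Related work

Without coverage assumptions, one can evaluate each policy separately, or use the trajectory trees of Kearns et al. [10]. The costs are roughly $|\Pi|$ and $A^H$ respectively. Jia et al. [6] characterise the worst case for each class under a generative model.

The closest work is that of Krishnamurthy et al. [11]. They prove exponential lower bounds for a simulator without exploratory resets, and for exploratory resets without the ability to revisit states. With both kinds of access, they give a polynomial algorithm for Block MDPs satisfying pushforward concentrability, that is, $P(\cdot\mid s,a)\le C\mu_{h+1}$ for all $s\in\mathcal S_h$ and all $a$. Li [13] proves an exponential lower bound under all-policy concentrability, even for classes containing an optimal policy, but again the learner cannot revisit states. None of these lower bounds applies to hybrid resets. Our upper bounds need neither a Block MDP nor pushforward concentrability. Unlike the bound of [11], they depend on $B$, which we show to be necessary at this level of generality.

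Exogenous noise has been studied by Efroni et al. [4] and Mao et al. [14]. Mhammedi et al. [15] use resets to handle such noise, as well as MDPs with bounded coverability [19]. The guarantees in [4, 15] require a class containing the true decoder or value function. We assume no such class.

We borrow several tools. Regressing values on policies was proposed by Harb et al. [5]. Testing predictions by their Bellman residuals follows Jiang et al. [7], and our outer loop is sequential halving [9]. The analysis uses common random numbers [16], although the learner has no control over the simulator's randomness, and a midpoint recursion in the manner of Savitch [17]. Hiding latent states behind random labels is standard [11, 18]. Our second lower bound is built on the cube scheme for private information retrieval of Chor et al. [3], executed with registers in the style of Ben-Or and Cleve [2].

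## 4 Algorithms that generalise across policies

Rollout methods usually fix a policy and generalise across states. We fix a state $s$ and generalise across policies, by learning the function $\pi\mapsto V^\pi(s)$.

**Definition 4.1 (Sketch class).** A finite class $\mathcal F$ of functions $\Pi\to[0,1]$ is an *$\eta$-sketch class* for an MDP if, for every state $s$, there is a random element $f$ of $\mathcal F$ with
$$\mathbb E|f(\pi)-V^\pi(s)|\le\eta\qquad\text{for all }\pi\in\Pi.$$

The learner does not need to be given such a class. Sections 5.6 and 5.7 construct one from $\Pi$ and numerical parameters alone.

The algorithms take a coverage parameter $C\ge1$. We set
$$\eta=\frac{\epsilon}{56\,CAH},\qquad \ell=\lceil\eta^{-2}\rceil,\qquad m=\lceil2\eta^{-2}\ln(2|\mathcal F|)\rceil .$$

> **Algorithm 1: FIT$(s,U)$**, for a non-empty set $U\subseteq\Pi$.
> 1. Draw $\pi_1,\dots,\pi_m$ independently and uniformly from $U$.
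> 2. Let $v_i$ be the average return of $\ell$ rollouts of $\pi_i$ from $s$.
> 3. Return a minimiser $f_s\in\mathcal F$ of $\sum_i|f(\pi_i)-v_i|$.

The fit is accurate for most policies in $U$, but the best policy may be one of the exceptions. To protect it, we add a bonus whenever the fit at an exploratory state disagrees with the fits at its successors.

> **Algorithm 2: PROBE$(U)$.**
> 1. Draw $s_0\sim d_1$ and compute $f_{s_0}=\text{FIT}(s_0,U)$.
> 2. For each $h$, draw $s\sim\mu_h$. For each action $a$, draw $\ell$ transitions $(r_{a,i},s_{a,i})$ from $(s,a)$. Run FIT afresh at $s$ and at each $s_{a,i}$, taking $f\equiv0$ beyond layer $H$. Set
> $$\rho_h(\pi)=\Big|f_s(\pi)-\frac1\ell\sum_{i=1}^\ell\big(r_{\pi(s),i}+f_{s_{\pi(s),i}}(\pi)\big)\Big|.$$
> 3. Return $X(\pi)=f_{s_0}(\pi)+C\sum_h\rho_h(\pi)$ for every $\pi\in U$.

One probe scores all of $U$ from the same samples. Discarding the low scorers then directs later rollouts to the policies that are still in question.

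> **Algorithm 3: HALVE.** Let $U_0=\Pi$ and $T=\lceil\log_2|\Pi|\rceil$.
> 1. For $j=1,\dots,T$, average $\lceil288\,C^2H^2\epsilon^{-2}\ln(6T|\Pi|/\delta)\rceil$ calls of PROBE$(U_{j-1})$. Let $U_j$ hold the $\lceil|U_{j-1}|/2\rceil$ policies with the highest averages.
> 2. Draw $\lceil4\epsilon^{-1}\ln(3/\delta)\rceil$ candidates uniformly from each $U_j$. Let $c$ be the total number of candidates.
> 3. Evaluate each candidate on $\lceil32\epsilon^{-2}\ln(6c/\delta)\rceil$ episodes from $d_1$, and return the best.

## 5 Complexity of policy search with resets

We first state the conditions that we use. We then derive the two lower bounds, followed by the analysis of HALVE.

### 5.1 Conditions

**Assumption 1 (Concentrability).** The comparator $\pi^\circ\in\Pi$ is *$C$-covered*, meaning that $d_h^{\pi^\circ}\le C\mu_h$ for all $h$.

Our upper bounds compete with any such comparator. If all of $\Pi$ is $C$-covered, they therefore compete with the best policy in the class.

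**Assumption 2 (Exogenous noise).** Each state $s$ determines a pair $(\xi(s),z(s))$, where $z(s)\in\{1,\dots,W\}$. A transition from $(s,a)$ has three stages:

1. $\xi'$ is drawn from a law depending only on $\xi(s)$.
2. $z'$ is drawn from a law depending on $(s,a,\xi')$.
3. The next state is drawn from a law $\psi(\cdot\mid\xi',z')$ on the states with that pair.

The learner knows only $W$. The process $\xi$ may be arbitrarily complex, and may influence the rewards, the dynamics of $z$, and the choices of the policies. Block MDPs are the case in which $\xi$ records only the layer.

**Assumption 3 (Local coverability).** For all $h<k$ and $s\in\mathcal S_h$,
$$\sum_{s'\in\mathcal S_k}\max_{\pi\in\Pi}p^\pi(s,s')\le K .$$

This is the coverability of [19], required from each state. Pushforward concentrability implies it with the same constant. Assumption 2 implies it with $K=W$, because $p^\pi(s,s')$ is at most the probability of reaching $\xi(s')$ from $\xi(s)$ times $\psi(s'\mid\xi(s'),z(s'))$.

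### 5.2 A lower bound for opaque models

A *masked model* is an MDP with finite layers $\mathcal V_h\times\Omega_h$, whose only reward is a bit paid at the last step. We call the two components of a state *visible* and *hidden*. The model comes with $N$ policies $\pi_i$ that ignore the hidden component, and with a *null* initial distribution $\nu$. On the support of $\nu$, the value of $\pi_i$ must be a bit $y_i$, which is fair under $\nu$. Let $\nu_\theta$ be $\nu$ conditioned on $y_\theta=1$.

A *query tree* is a finite rooted tree whose edges carry actions. To run it, draw the root from $\nu$ and simulate a transition along each edge. Its *outcome* consists of all visible components and rewards. We call the model *opaque* if the following hold.

1. Under $\nu$, any policy that sees only visible components has expected reward at most $1/2$.
2. Given any outcome of a query tree with $t$ edges, all but at most $t$ of the bits $y_i$ are still fair.

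To obtain fully observed MDPs, let $M=32(2N+H)^2$. For each layer $h$ and each $v\in\mathcal V_h$, choose a bijection $\phi_{h,v}$ from $\Omega_h\times[M]$ to a fixed set of labels. Whenever the masked model enters $(v,\omega)$, draw $c\in[M]$ uniformly and present the state $(h,v,\phi_{h,v}(\omega,c))$.

Call this MDP $\mathcal M_{\theta,\phi}$ when the initial distribution comes from $\nu_\theta$, and let every $\mu_h$ be uniform. Then $J(\pi_\theta)=1$. Since $c$ is independent noise, the parameters $B,C,K,W$ are those of the masked model.

**Lemma 5.1.** *Let the model be opaque. Suppose that a learner with resets and a generative model takes at most $n$ samples and, in every $\mathcal M_{\theta,\phi}$, returns a policy of value at least $3/4$ with probability at least $3/4$. Then $n\ge N/32-H$.*

*Proof.* We may assume $n<N$. Draw $\theta$ and all the bijections uniformly. Run the learner, and then run its output for one episode. That episode pays 1 with probability at least $9/16$. At most $\tau=2N+H$ states are touched in the whole experiment.

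Compare this with an ideal experiment. There, every generated state receives a uniformly random unused label, and every unseen state named by the learner receives a uniform hidden component.

Reveal the bijections only as they are needed. A generated pair $(\omega,c)$ has been revealed before with probability at most $\tau/M$, and otherwise its label is uniform among the unused ones. A newly named label is matched to a uniform unrevealed pair, whose hidden component is within $\tau/M$ of uniform in total variation. The two experiments can thus be coupled to agree except with probability $\tau^2/M=1/32$. In the ideal experiment the labels carry no information, so we treat them as part of the learner's own randomness.

The ideal experiment grows a forest. Its roots are initial draws, resets and named states. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of its transcript under $\nu_\theta$ and $\nu$. The probability of a transcript is the product of the learner's own probabilities and, for each tree, the probability of the observed outcome of that fixed tree. Only the trees rooted at initial draws depend on $\theta$. By Bayes' rule,
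$$\frac{\mathbb P_\theta(\text{transcript})}{\mathbb P_0(\text{transcript})}=\prod_{\text{trees rooted at initial draws}}2\,\Pr\nolimits_\nu(y_\theta=1\mid\text{outcome of the tree}).$$

Say that $\theta$ is *exposed* if some factor differs from 1. The forest has at most $n+H$ edges, so a transcript exposes at most $n+H$ indices. The two laws agree on all transcripts that do not expose $\theta$. Together with the first property of opacity, this gives
$$\mathbb P_\theta(\text{the last episode pays }1)\le\tfrac12+\mathbb P_0(\theta\text{ is exposed}).$$
Averaging over $\theta$ yields $\frac9{16}\le\frac12+\frac{n+H}N+\frac1{32}$. ∎

### 5.3 Concentrability is not sufficient: the PAD model

In this model, the values of all policies are passed from layer to layer under a one-time pad, and each action keeps only half of them recoverable. Arithmetic on bits is modulo 2.

Index the policies by $i\in\{0,1\}^{H-1}$, so that $N=2^{H-1}$. A *table* is a function from these indices to bits. A state consists of three tables $\xi=(\kappa,q^0,q^1)$ and two bits $z=(b,e)$. In the last layer the *key* $\kappa$ is identically zero. The visible component is the single table $q^b$, and the hidden component is $(\kappa,q^{1-b},b,e)$. The null distribution $\nu$ is uniform.

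An action is a pair of bits $(b',a)$. In layer $H$ it pays $e+a$. In a layer $h<H$ it leads to $z'=(b',e+a)$, and the new tables are drawn without reference to the action. The new key $\kappa'$ is uniform, or zero if $h+1=H$. For $\beta\in\{0,1\}$,
$$q'^{\,\beta}(i)=\begin{cases}\kappa(i)+\kappa'(i),& i_h=\beta,\\ \text{a fresh fair bit},& i_h\ne\beta.\end{cases}$$

In layer $h$, policy $\pi_i$ plays $(i_h,q^b(i))$, where $i_H=0$ by convention. Under this policy
$$e'+q'^{\,b'}(i)+\kappa'(i)=e+q^b(i)+\kappa(i),$$
so the right-hand side is constant along the trajectory. In the last layer it equals the reward. The value of $\pi_i$ is therefore the fair bit $y_i=e+q^b(i)+\kappa(i)$ of the initial state.

**Coverage.** Assumption 2 holds with $W=4$. Conditioning on $y_\theta=1$ only determines $e$, so the initial tables are uniform under $\nu_\theta$. If $\kappa$ is uniform, so is $(\kappa',q'^{\,0},q'^{\,1})$, because it is a bijective image of $\kappa$, $\kappa'$ and the fresh bits. Hence $\xi$ is uniform in every layer, under every policy. Since $z$ takes four values, every policy is 4-covered by the uniform distribution. This includes policies that can read the hidden component.

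**Opacity.** Under $\nu$, the initial bit $e$ is independent of everything visible along a trajectory. The reward is this bit plus the bits $a$ that were played, so the first property holds.

For the second, fix a query tree. Its free random inputs are the root state, the new keys in layers below $H$, and the fresh bits. Define the *address* of a node to be the sequence of bits $b'$ played on the path to it. Suppose that no node in layer $H$ has address $i$. Flip $\kappa(i)$ at every node whose address is a prefix of $i$, including the root. These nodes lie in layers below $H$, so this is a measure-preserving involution of the free inputs. It flips $y_i$.

It also leaves the outcome unchanged. Consider an edge out of a layer $h<H$. If $b'=i_h$, its two ends are both flipped or both unflipped, so the displayed bit $\kappa(i)+\kappa'(i)$ is the same. If $b'\ne i_h$, the displayed bit at $i$ is a fresh one. The visible table at the root, the other coordinates and the rewards are unaffected.

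Thus $y_i$ is fair given the outcome. A tree with $t$ edges has at most $t$ nodes in layer $H$, so the model is opaque. Finally, the advice is determined by the layer and the visible table. Lemma 5.1 now gives the following.

**Proposition 5.1.** *For every $H\ge2$ there are a class $\Pi$, with $|\Pi|=2^{H-1}$ and $B\le2^{H-1}+\log_2H$, and a family of MDPs with four actions, such that:*

- *every policy is 4-covered by the uniform reset distribution;*
- *Assumptions 2 and 3 hold with $W=K=4$;*
- *any learner with resets and a generative model needs at least $2^{H-6}-H$ samples for $\epsilon=\delta=1/4$.*

Up to a factor polynomial in $H$, no method on this family improves on evaluating the policies one at a time.

### 5.4 Short advice is not sufficient: the CUBE model

The PAD model relies on long advice. We next show that a superpolynomial cost remains for open-loop policies under Assumption 3.

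Fix integers $w\ge2$ and $L\ge1$, and index the policies by $u\in[w]^L$. The hidden component consists of a table $\sigma:[w]^L\to\mathbb F_2$, which is uniform under $\nu$ and fixed during the episode, and an accumulator bit $e$. For registers $x_1,\dots,x_L\in\mathbb F_2^w$, define the multilinear form
$$\Phi_\sigma(x_1,\dots,x_L)=\sum_u\sigma(u)\,x_1(u_1)\cdots x_L(u_L).$$
An episode sets $e=0$, executes the routine $\mathsf P_L$ below, and pays $e$.

> $\mathsf P_0$: add $\Phi_\sigma(x_1,\dots,x_L)$ to $e$.
>
> $\mathsf P_j$: draw $x_j$ uniformly; run $\mathsf P_{j-1}$; read $w$ binary actions, adding them one by one to the coordinates of $x_j$; run $\mathsf P_{j-1}$ again; erase $x_j$.

There is one layer per action, so $H=w(2^L-1)$. The visible component is the list of registers that currently exist.

At every read of level $j$, policy $\pi_u$ plays the unit vector $\mathbf 1_{u_j}$. By multilinearity and induction on $j$, the routine $\mathsf P_j$ then adds
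$$\Phi_\sigma(\mathbf 1_{u_1},\dots,\mathbf 1_{u_j},x_{j+1},\dots,x_L)$$
to $e$. The value of $\pi_u$ is therefore $y_u=\sigma(u)$.

**Coverage.** Under $\pi_u$, each existing register is a fresh uniform vector plus a constant. The registers are thus jointly uniform and independent of $\sigma$. Under $\nu_\theta$, the table $\sigma$ has density at most 2 relative to the uniform law, and $e$ takes two values. Hence all of $\Pi$ is 4-covered.

For Assumption 3, arrange the reads as the nodes of a complete binary tree, traversed in order. During a read, the existing registers are those of that node and of its ancestors. Fix a state $s$ and a later layer, and consider the registers that exist in the later layer.

Those created after $s$ are jointly uniform under every $\pi_u$. The others belong to common ancestors of the two reads, where a node counts as its own ancestor. Among these, only the lowest common ancestor can be written to in between, and $\pi_u$ adds to its register either zero or a unit vector. The old registers therefore have at most $w+1$ possible joint values. Allowing for the two values of $e$ gives $K\le2(w+1)$.

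**Opacity.** Each call of $\mathsf P_0$ occurs immediately before or after a read of level 1, so its arguments are determined by the visible components and the actions. The visible components do not depend on $\sigma$. Given them and the actions, each reward is a known linear functional of $\sigma$, and so has mean at most $1/2$.

Given the outcome of a tree with $t$ edges, $\sigma$ is uniform subject to at most $t$ linear equations. The bit $\sigma(u)$ is fair unless its coordinate functional lies in their span. A span of dimension at most $t$ contains at most $t$ coordinate functionals. The model is thus opaque, and Lemma 5.1 applies with $N=w^L$.

**Proposition 5.2.** *For all $w\ge2$ and $L\ge1$ there are a class of $w^L$ open-loop policies and a family of MDPs with two actions and horizon $H=w(2^L-1)$, such that:*

- *all of $\Pi$ is 4-covered, $B\le\log_2H$, and Assumption 3 holds with $K=2w+2$;*
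- *any learner with resets and a generative model needs at least $w^L/32-H$ samples for $\epsilon=\delta=1/4$.*

*For $w=2^L$ we have $K=O(\sqrt H)$ and $\log|\Pi|=O(\log^2H)$, and the lower bound is $\Omega\big(H^{(\log_2H)/4}\big)$.*

### 5.5 The HALVE algorithm

Throughout this subsection, $\mathcal F$ is an $\eta$-sketch class. We write $\operatorname{avg}_U$ for the average over $\pi\in U$.

**Lemma 5.2.** *For every $s$ and $U$, the output of* FIT *satisfies $\operatorname{avg}_U\mathbb E|f_s(\pi)-V^\pi(s)|\le3\eta$.*

*Proof.* Let $\mathcal L(f)=\operatorname{avg}_U|f(\pi)-V^\pi(s)|$ and $\hat{\mathcal L}(f)=\frac1m\sum_i|f(\pi_i)-v_i|$. Definition 4.1 implies $\min_f\mathcal L(f)\le\eta$.

Replacing each $v_i$ by $V^{\pi_i}(s)$ changes $\hat{\mathcal L}$, uniformly in $f$, by at most $\frac1m\sum_i|v_i-V^{\pi_i}(s)|$. This has mean at most $1/(2\sqrt\ell)\le\eta/2$. After the replacement, Hoeffding's maximal inequality bounds the expected largest deviation from $\mathcal L$ by $\sqrt{\ln(2|\mathcal F|)/(2m)}\le\eta/2$. So $\mathbb E\max_f|\hat{\mathcal L}(f)-\mathcal L(f)|\le\eta$, and hence $\mathbb E\mathcal L(f_s)\le3\eta$. ∎

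The next lemma says that the scores are optimistic for every covered policy, and accurate for most policies.

**Lemma 5.3.** *Let $\bar X(\pi)$ be the expected output of* PROBE$(U)$. *Then:*

*(a) $\bar X(\pi)\ge J(\pi)$ for every $C$-covered $\pi\in U$;*

*(b) $\operatorname{avg}_U|\bar X(\pi)-J(\pi)|\le\epsilon/8$.*

*Proof.* (a) Put $\bar f(s)=\mathbb Ef_s(\pi)$, with $\bar f=0$ beyond layer $H$, and let
$$\Delta(s)=R(s,\pi(s))+\mathbb E_{s'\sim P(\cdot\mid s,\pi(s))}\bar f(s')-\bar f(s).$$
Jensen's inequality, applied conditionally on $s$, gives $\mathbb E_{\mu_h}|\Delta|\le\mathbb E\rho_h(\pi)$. Telescoping along a trajectory of $\pi$,
$$J(\pi)-\mathbb E_{d_1}\bar f=\sum_h\mathbb E_{d_h^\pi}\Delta\le C\sum_h\mathbb E\rho_h(\pi).$$

(b) By the triangle inequality, $\rho_h(\pi)$ is at most
$$|f_s(\pi)-V^\pi(s)|+\Big|V^\pi(s)-\frac1\ell\sum_i\big(r_{\pi(s),i}+V^\pi(s_{\pi(s),i})\big)\Big|+\sum_a\frac1\ell\sum_i|f_{s_{a,i}}(\pi)-V^\pi(s_{a,i})|.$$
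The middle term is the error of a mean of $\ell$ independent variables in $[0,1]$, so its expectation is at most $\eta/2$. The states in the other two terms are drawn without reference to $\pi$, so Lemma 5.2 applies to them. Therefore
$$\operatorname{avg}_U\mathbb E\rho_h(\pi)\le3\eta+\eta/2+3A\eta\le5A\eta.$$
Applying Lemma 5.2 at $s_0$ as well, the quantity in (b) is at most $3\eta+5CAH\eta\le7CAH\eta=\epsilon/8$. ∎

We can now analyse the outer loop. Each $X(\pi)$ lies in $[0,3CH]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ every average in Step 1 is within $\epsilon/8$ of its conditional mean. We claim that, on this event, some $j$ satisfies
$$\operatorname{avg}_{U_j}J(\pi)\ge J(\pi^\circ)-\epsilon/2. \tag{1}$$

If $\pi^\circ$ is never discarded, then $U_T=\{\pi^\circ\}$ and (1) holds. Suppose instead that it is discarded in round $j$. By Lemma 5.3(a), every $\pi\in U_j$ has, in that round,
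$$\bar X(\pi)\ge\bar X(\pi^\circ)-\epsilon/4\ge J(\pi^\circ)-\epsilon/4.$$
Since $U_j$ is at least half of $U_{j-1}$, Lemma 5.3(b) gives $\operatorname{avg}_{U_j}|\bar X(\pi)-J(\pi)|\le\epsilon/4$. This proves (1).

Any random variable $Y\in[0,1]$ satisfies $\Pr(Y\ge\mathbb EY-\epsilon/4)\ge\epsilon/4$. So, except with probability $\delta/3$, Step 2 draws a candidate of value at least $J(\pi^\circ)-3\epsilon/4$. Except with a further probability $\delta/3$, Step 3 estimates every candidate to within $\epsilon/8$, and so loses at most $\epsilon/4$.

Each probe makes $O(HA\ell)$ calls of FIT, and each call uses at most $m\ell H$ samples. Multiplying by the number of probes yields the following.

**Proposition 5.3.** *Let Assumption 1 hold and let $\mathcal F$ be an $\eta$-sketch class. With probability at least $1-\delta$,* HALVE *returns $\hat\pi\in\Pi$ with $J(\hat\pi)\ge J(\pi^\circ)-\epsilon$. Its sample complexity is*
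$$O\big(A^7C^8H^{10}\epsilon^{-8}\,\ln(2|\mathcal F|)\,\ln^2(|\Pi|/\delta)\big).$$

### 5.6 Sketches under exogenous noise

A *diagram* is a layered graph with one start node, at most $H$ layers and at most $W$ nodes per layer. Each node carries an advice vector. For each action it also carries a reward, which is a multiple of $\eta/(2H)$ in $[0,1]$, and a successor if it is not in the last layer. A policy traverses a diagram by playing its own entry of each advice vector, and its return is the sum of the rewards it meets.

Let $\mathcal F$ consist of all averages of the returns of $\ell$ diagrams, truncated at 1. This class does not depend on the MDP, and
$$\ln(2|\mathcal F|)=O\big(\ell WH\,(B+A\ln(2WH/\eta))\big).$$

Now let Assumption 2 hold and fix $s\in\mathcal S_h$. Build a random diagram with start node $s$ as follows.

1. Draw one path $\xi_{h+1},\dots,\xi_H$ of the exogenous process, starting from $\xi(s)$.
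2. For each later layer $k$ and each $z$, independently draw one state from $\psi(\cdot\mid\xi_k,z)$, omitting pairs that no state has. These states are the nodes.
3. For each node in a layer $k$ and each action, independently draw a reward and, if $k<H$, a successor $z'$ given $\xi_{k+1}$.

Fix a policy. Its path up to layer $k$ is conditionally independent of $\xi_{k+1}$ given $\xi_h,\dots,\xi_k$. The edge and the node that it uses next are fresh draws from the laws in Assumption 2. Its path therefore has the law of a true trajectory, and its return is an unbiased estimate of $V^\pi(s)$ lying in $[0,1]$.

Rounding the rewards down to the grid changes this return by at most $\eta/2$. Averaging $\ell$ independent diagrams leaves an expected sampling error of at most $\eta/2$. Hence $\mathcal F$ is an $\eta$-sketch class, and Proposition 5.3 applies.

**Proposition 5.4.** *Under Assumptions 1 and 2,* HALVE *returns a policy within $\epsilon$ of $\pi^\circ$, with probability at least $1-\delta$, using*
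$$(1+B)\cdot\mathrm{poly}\big(W,A,C,H,1/\epsilon,\ln(|\Pi|/\delta)\big)$$
*samples.*

In Proposition 5.1 all the other parameters are $O(\log B)$. The exponent of $B$ here is therefore optimal.

### 5.7 Sketches under local coverability

Without an exogenous process to share, we approximate the probabilities $p^\pi(s,s')$ by recursively sampling midpoints.

To treat rewards in the same way, introduce for each $k$ a symbol $\top_k$, placed at time $k+1$. Let $p^\pi(s,\top_k)$ be the expected reward of $\pi$ in layer $k$ when started from $s$. For $s\in\mathcal S_h$ we then have $V^\pi(s)=\sum_{k\ge h}p^\pi(s,\top_k)$.

A *target layer* is either some $\mathcal S_k$ or some $\{\top_k\}$. Put $\bar p(s,s')=\max_{\pi\in\Pi}p^\pi(s,s')$. Over any target layer, $p^\pi(s,\cdot)$ sums to at most 1 and $\bar p(s,\cdot)$ sums to at most $K$.

Let $G=\lceil(9H^3K^2/\eta)^2\rceil$, and let $\lfloor\cdot\rfloor_G$ round down to a multiple of $1/G$. For every pair with $\bar p(s,s')>0$ we define a random function $g_{s,s'}:\Pi\to\{0,1/G,\dots,1\}$. If $s$ and $s'$ are one step apart, set
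$$g_{s,s'}(\pi)=\lfloor p^\pi(s,s')/\bar p(s,s')\rfloor_G ,$$
which depends on $\pi$ only through $\pi(s)$.

Otherwise, let $x$ range over the layer halfway between them, rounding down, and set $Z(s,s')=\sum_x\bar p(s,x)\bar p(x,s')$. Draw $x_1,\dots,x_G$ independently with probabilities $\bar p(s,x)\bar p(x,s')/Z(s,s')$. Using independent copies of the functions for shorter distances, set
$$g_{s,s'}=\Big\lfloor\min\Big\{1,\ \frac{Z(s,s')}{\bar p(s,s')}\cdot\frac1G\sum_{i=1}^Gg_{s,x_i}\,g_{x_i,s'}\Big\}\Big\rfloor_G. \tag{2}$$
Finally, let $\hat p^\pi(s,s')=\bar p(s,s')\,g_{s,s'}(\pi)$, and let it be zero when $\bar p(s,s')=0$.

**Lemma 5.4.** *For every $\pi\in\Pi$, every state $s$ and every later target layer,*
$$\sum_{s'}\mathbb E|\hat p^\pi(s,s')-p^\pi(s,s')|\le8H^2K^2/\sqrt G.$$

*Proof.* Let $E_j$ be the supremum of the left-hand side over distances at most $2^j$, and let $\alpha=2K^2/\sqrt G$. Rounding gives $E_0\le K/G\le\alpha$. In (2), the truncation cannot increase the error, because $p^\pi\le\bar p$. Three sources of error remain.

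Rounding contributes at most $K/G$ in total.

The variable $Z(s,s')\cdot\frac1G\sum_ig_{s,x_i}(\pi)g_{x_i,s'}(\pi)$ has standard deviation at most $Z(s,s')/(2\sqrt G)$. Since $\sum_{s'}Z(s,s')\le K^2$, fluctuations contribute at most $K^2/(2\sqrt G)$.

The mean of that variable is $\sum_x\mathbb E\hat p^\pi(s,x)\,\mathbb E\hat p^\pi(x,s')$, whereas $p^\pi(s,s')=\sum_xp^\pi(s,x)p^\pi(x,s')$. Summed over $s'$, the absolute difference is at most
$$E_{j-1}\sum_x\mathbb E\hat p^\pi(s,x)+\sum_x|\mathbb E\hat p^\pi(s,x)-p^\pi(s,x)|\le E_{j-1}(1+E_{j-1})+E_{j-1}.$$

Thus $E_j\le\alpha+3E_{j-1}$ whenever $E_{j-1}\le1$. The choice of $G$ ensures $4H^2\alpha\le1$. Induction now gives $E_j\le4^j\alpha\le4H^2\alpha$ for all $j\le\lceil\log_2H\rceil$. ∎

For $s\in\mathcal S_h$, take
$$f(\pi)=\min\Big\{1,\sum_{k\ge h}\lfloor\hat p^\pi(s,\top_k)\rfloor_G\Big\}.$$
By Lemma 5.4, $\mathbb E|f(\pi)-V^\pi(s)|\le H(8H^2K^2/\sqrt G+1/G)\le\eta$ for every $\pi\in\Pi$.

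It remains to count the possible functions $f$. Each is computed by at most $H$ formulas, of fan-in $2G$ and depth at most $\lceil\log_2H\rceil$, whose shapes are determined by $h$. Their parts are specified as follows.

- A leaf is an advice vector together with a map from actions to the grid.
- An internal node is a map from the $G^3+1$ possible values of the sum in (2) to the grid.
- Each root has one further map from the grid to itself.

The real coefficients are absorbed into these finite maps. Let $\mathcal F$ contain all functions with such a description. It does not depend on the MDP, and
$$\ln(2|\mathcal F|)=O\Big(H(2G)^{\lceil\log_2H\rceil}\big(B+(A+G^3)\ln G\big)\Big).$$
Substituting into Proposition 5.3 gives our last result.

**Proposition 5.5.** *Under Assumptions 1 and 3,* HALVE *returns a policy within $\epsilon$ of $\pi^\circ$, with probability at least $1-\delta$, using*
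$$(1+B)\,(ACKH/\epsilon)^{O(\log H)}\,\ln^2(|\Pi|/\delta)$$
*samples.*

By Proposition 5.2, no algorithm can replace the exponent $O(\log H)$ by $o(\log H)$.

## 6 Discussion

We have shown that hybrid resets and concentrability do not make agnostic policy search sample-efficient, even when all policies are covered. The failure already occurs with four controlled states and exogenous noise. In that setting it is accounted for by the advice length, on which the optimal dependence is linear. Under local coverability there is a second, separate cost, of order $H^{\Theta(\log H)}$ when the parameters are polynomial in $H$.

Some questions remain. Firstly, our upper bounds concern samples only. HALVE enumerates $\Pi$, FIT searches a very large class, and we have not tried to optimise the polynomial factors.

Secondly, the CUBE model covers the policies in $\Pi$, but not policies that react to the registers. We do not know whether a bound polynomial in both $B$ and $H$ holds when all policies are covered and Assumption 2 is dropped. By Proposition 5.3, it would hold for any such family of MDPs that has sketch classes of polynomial description length.
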